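# Chance constrained sets from recombined samples: polylogarithmic dependence on the horizon for i.i.d. additive uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning theory certifies a whole chance constrained set from a number of scenarios proportional to the number of decision variables. In stochastic model predictive control, this number grows at least linearly with the horizon. This paper removes that dependence under two assumptions: the uncertainty enters the constraints affinely, and it consists of independent $d$-dimensional blocks that fall into $J$ known classes of identically distributed blocks. The laws are otherwise arbitrary.

Recombining the observed blocks gives a set that lies between the chance constrained sets of levels $\varepsilon/4$ and $\varepsilon$. Up to logarithmic factors, $n_\ell$ joint inequalities require $Jdn_\ell/\varepsilon$ observed realizations, and $J/\varepsilon$ when the blocks are scalar. Both rates are optimal, up to logarithms, among bounds free of the number of decision variables. For small $\varepsilon$ and convex constraint sets of bounded asymmetry, scaling the constraint set removes $n_\ell$ as well. The price is exponential in $d$, and an exponential price is shown to be necessary.

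## 1 Introduction

A stochastic model predictive controller (SMPC) designed offline must be safe for every state it may meet and every input sequence it may select. It therefore needs a guarantee for a whole feasible set. Mammarella, Mirasierra, Lorenzen, Alamo and Dabbene [1] posed this as the approximation of a *chance constrained set*, and compared two sample-based solutions.

The first intersects sampled constraints [2,3]. Its sample size is proportional to the number $n_\theta$ of decision variables. The second, probabilistic scaling, resizes a set of prescribed shape. Its sample size does not involve $n_\theta$, but it may return a very small part of the true set. When scenarios must be measured rather than simulated, the growth of $n_\theta$ with the horizon is a serious obstacle [4].

Both methods treat a disturbance sequence as one indivisible sample, although the SMPC model assumes that its terms are i.i.d. We show that, if the uncertainty enters affinely, this structure determines the entire chance constrained set from polylogarithmically many sequences. The estimator is the bootstrap law, which forms new sequences by recombining observed terms. There are three results.

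1. For intersections of $n_\ell$ linear, or suitably monotone, inequalities, the bootstrap law estimates all violation probabilities simultaneously (Theorem 1). No margin, moment, density or stability assumption is used.
2. The same holds for the class of *all* closed convex sets, up to a slight enlargement of the set and an error quadratic in the violation probability. The sample size is then exponential in the dimension of one block (Theorem 2).
3. Among bounds free of $n_\theta$, the first rate is optimal up to logarithms, and exponential growth in the second is unavoidable (Theorem 3).

These results concern the amount of measured data. They do not reduce the number of inequalities processed online, and they do not cover general random state matrices. Constants are not optimized.

Section 2 states the problem and Section 3 reviews earlier approaches. Sections 4 and 5 give the upper bounds, and Section 6 the lower bounds. Section 7 applies them to SMPC, and Section 8 concludes. The longer proofs are in the Appendix.

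### 1.1 Notation

We write $[T]=\{1,\dots,T\}$ and $K^c$ for the complement of $K$. Sums and differences of sets are Minkowski operations. A halfspace may be open or closed, and the empty set and the whole space count as halfspaces. The symbol $\widetilde O$ hides factors polylogarithmic in the displayed quantity and in $T$, $n_\ell$ and $1/\delta$.

## 2 Problem formulation

Let $\theta$ range over an arbitrary set $\Theta$, and let $w=(w_1,\dots,w_T)\in(\mathbb R^d)^T$ have law $P$. Consider the constraint

$$y(\theta,w)=G(\theta)w+c(\theta)\in\mathbb Y, \tag{1}$$

where $\mathbb Y$ is nonempty, closed and convex, and $G,c$ are arbitrary functions of $\theta$. The inequalities $F(w)\theta\le g(w)$ of [1] have this form whenever $F$ and $g$ are affine.

**Assumption 1.** The blocks $w_t$ are independent, with unknown laws $\mu_t$. A partition of $[T]$ into $J$ classes is known, and blocks in the same class have the same law.

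Thus $J=1$ describes an i.i.d. sequence, and $J=T$ describes independence alone.

**Definition 1.** The chance constrained set of level $\varepsilon$ and scale $\gamma>0$ is

$$\mathbb X_\varepsilon(\gamma)=\{\theta\in\Theta:\ P\{y(\theta,w)\notin\gamma\mathbb Y\}\le\varepsilon\}.$$

We write $\mathbb X_\varepsilon=\mathbb X_\varepsilon(1)$.

**Example 1.** Take the constraint $\theta^\top w\le1$, with $w$ standard Gaussian in $\mathbb R^T$ and $\varepsilon<1/2$. Then $\mathbb X_\varepsilon$ is a ball whose radius does not depend on $T$. An intersection of fewer than $T$ sampled constraints contains a line, so it is not an inner approximation. Probabilistic scaling, even when given the correct shape and center, returns an order statistic of the values $1/\|w^{(i)}\|_2$. This radius is of order $T^{-1/2}$.

### 2.1 Motivating example: stochastic MPC

Consider the system and the affine policy

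$$x_{t+1}=A_tx_t+B_tu_t+E_tw_{t+1},\qquad u_t=v_t+\Gamma_tx_t+\sum_{s\le t}\Lambda_{ts}w_s, \tag{2}$$

with deterministic matrices and i.i.d. disturbances. Let $\theta$ collect $x_0$ and the free policy parameters. The trajectory is affine in $w$ for each $\theta$, so convex state and input constraints have the form (1). With fixed gains, as in [1], we have $n_\theta=n_x+n_uT$. With free disturbance gains, $n_\theta$ is of order $T^2$.

### 2.2 Two-sided approximation

**Problem 1.** From $N$ independent realizations of $w$, construct a set $\widehat{\mathbb X}$ such that

$$\mathbb X_{\varepsilon/4}\subseteq\widehat{\mathbb X}\subseteq\mathbb X_\varepsilon$$

with probability at least $1-\delta$, for every law satisfying Assumption 1.

The right inclusion is the safety requirement of [1]. The left one limits conservatism.

## 3 Overview of earlier approaches

### 3.1 Guarantees for one solution

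Scenario theory certifies the optimizer of a sampled convex program from $O((n_\theta+\ln(1/\delta))/\varepsilon)$ samples [5]. Structure in the constraints can lower the dimension in this bound [6,7]. Decision scaling addresses very small risk levels [8]. These guarantees apply to the optimizer and do not extend to all feasible points.

### 3.2 Guarantees for a whole set

For $n_\ell$ linear inequalities, the bound of [3], restated in [1, Lemma 1], has order

$$\frac1\varepsilon\Big(n_\theta\ln\frac{n_\ell}{\varepsilon}+\ln\frac1\delta\Big).$$

Counting instead the parameters of a polyhedron in the $w$-space replaces $n_\theta$ by about $n_\ell dT$, which is again linear in $T$. Margin bounds [9,10] depend on Lipschitz constants, diameters or norms.

### 3.3 Product empirical laws

Recombination is Efron's bootstrap [11]. Cai and Daskalakis [12] obtained uniform convergence of product empirical laws by exchanging one coordinate at a time. For convex sets with scalar blocks, their argument uses about $T^2$ observations of each marginal. In the i.i.d. case this amounts to about $T$ sequences.

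Guo, Huang, Tang and Zhang [13], building on [14], obtained nearly linear marginal sample sizes for finite supports and for problems that are monotone under stochastic dominance. Their dominance technique essentially covers one monotone inequality with scalar blocks.

Joint chance constraints combine rows that are monotone in conflicting directions, so no single dominance relation serves them all. We handle this by adapting Kane's proof of the average sensitivity bound for intersections of halfspaces on the Boolean cube [15]. The treatment of general convex sets uses the classical inequalities of Lévy and Hoffmann-Jørgensen [16].

## 4 The recombination approach

**Algorithm 1 (Recombination).**

1. Observe $N$ independent realizations of $w$.
2. For each $t$, pool all observed blocks in the class of $t$. Let $n_t$ be their number and $\hat\mu_t$ their empirical law.
3. Set $\widehat P=\hat\mu_1\otimes\dots\otimes\hat\mu_T$.
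4. Define $\widehat{\mathbb X}_\varepsilon(\gamma)$ and $\widehat{\mathbb X}_\varepsilon$ as in Definition 1, with $\widehat P$ in place of $P$.

Since $n_t$ is $N$ times the size of the class of $t$, we have $\sum_t1/n_t=J/N$. Fix $\delta\in(0,1)$ and put

$$L=\ln\frac{16NT}{\delta},\qquad \kappa_t=\frac{12dL}{n_t},\qquad \kappa=\sum_t\kappa_t=\frac{12dJL}{N}.$$

Note that $L>2$. Let $\mathcal C_k$ be the family of sets $R_0\setminus(R_1\cup\dots\cup R_r)\subseteq\mathbb R^d$, $r\ge0$, where the $R_i$ are intersections of halfspaces and at most $k$ halfspaces are used in total.

**Lemma 1 (One block).** *Under Assumption 1, with probability at least $1-\delta$,*

$$\Big|\sqrt{\mu_t(C)}-\sqrt{\hat\mu_t(C)}\Big|\le\sqrt{k\kappa_t}\qquad\text{for all }t\in[T],\ k\ge1,\ C\in\mathcal C_k. \tag{3}$$

This is a standard consequence of learning theory, proved in Appendix A.1. Both upper bounds below are deterministic consequences of (3).

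### 4.1 Joint inequalities

**Definition 2.** A *monotone row* is a set

$$\{w:\ \varphi(a_1^\top w_1,\dots,a_T^\top w_T)\le0\},$$

where $a_t\in\mathbb R^d$ and $\varphi$ is a Borel function, nondecreasing in each argument.

Every linear inequality in $w$ is a monotone row. For $d=1$, so is every Borel inequality that is monotone in each coordinate, in either direction.

**Theorem 1 (Uniform bound for joint inequalities).** *Suppose that (3) holds. For $m\ge1$, let $D=2$ if $d=1$ and $D=dm$ otherwise. Every intersection $K$ of $m$ monotone rows satisfies*

$$\Big|\sqrt{P(K^c)}-\sqrt{\widehat P(K^c)}\Big|\le\sqrt{\Delta_1},\qquad \Delta_1=\frac{108\,JD\,L^2(L+\ln m)}{N}.$$

Let $\Sigma_t(w)\subseteq\mathbb R^d$ be the section of $K$ obtained by fixing all blocks of $w$ except the $t$-th. The next lemma limits the combined sensitivity of these sections.

**Lemma 2.** *Let $\nu=\nu_1\otimes\dots\otimes\nu_T$, let $K$ be an intersection of $m$ monotone rows, and put $p=\nu(K^c)$. Let $\Psi_t:[0,1]\to\mathbb R$ be concave and $(1/\lambda)$-Lipschitz, with $\Psi_t(0)=\Psi_t(1)=0$. Then*

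$$\sum_t\mathbb E_\nu\,\Psi_t\big(\nu_t(\Sigma_t(w))\big)\le\frac p\lambda\ln\frac mp+p\lambda v,\qquad v=\sum_t\int_0^1\Psi_t'(u)^2\,du,$$

*where the right side is zero if $p=0$.*

*Proof.* The function $\psi_t=-\Psi_t'$ is nondecreasing, has integral zero, and is bounded by $1/\lambda$ in absolute value.

Let $z=a_{t\ell}^\top w_t$ be the $t$-th argument of row $\ell$, and let $F$ be its distribution function. Define its randomized rank

$$U_{t\ell}=F(z-)+V_t\big(F(z)-F(z-)\big),$$

where the $V_t$ are uniform on $[0,1]$ and independent of each other and of $w$. For fixed $\ell$, the variables $U_{1\ell},\dots,U_{T\ell}$ are independent and uniform. Let $A_\ell$ be the event that row $\ell$ is the first violated row, and let $p_\ell=\nu(A_\ell)$. Then $\sum_\ell p_\ell=p$.

Fix all blocks except $w_t$. Let $\pi_\ell$ be the conditional probability that the first $\ell$ rows hold, so that $\pi_0=1$ and $\pi_m=\nu_t(\Sigma_t(w))$. Row $\ell$ holds exactly when $z$ lies in a lower half-line, possibly empty or all of $\mathbb R$, of probability at least $\pi_\ell$. Hence $U_{t\ell}\ge\pi_\ell$ on $A_\ell$.

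The conditional probability of $A_\ell$ is $\pi_{\ell-1}-\pi_\ell$. Among events of this probability inside $\{U_{t\ell}\ge\pi_\ell\}$, the integral of $\psi_t(U_{t\ell})$ is smallest on $\{\pi_\ell\le U_{t\ell}\le\pi_{\ell-1}\}$. Therefore

$$\mathbb E\big[1_{A_\ell}\psi_t(U_{t\ell})\mid (w_s)_{s\ne t}\big]\ge\int_{\pi_\ell}^{\pi_{\ell-1}}\psi_t=\Psi_t(\pi_\ell)-\Psi_t(\pi_{\ell-1}).$$

The sum over $\ell$ telescopes. With $S_\ell=\sum_t\psi_t(U_{t\ell})$, we obtain

$$\sum_t\mathbb E\,\Psi_t\big(\nu_t(\Sigma_t(w))\big)\le\sum_\ell\mathbb E[1_{A_\ell}S_\ell].$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, independence gives $\mathbb Ee^{\lambda S_\ell}\le e^{\lambda^2v}$. When $p_\ell>0$, Jensen's inequality yields

$$\lambda\,\mathbb E[S_\ell\mid A_\ell]\le\ln\mathbb E[e^{\lambda S_\ell}\mid A_\ell]\le\ln(1/p_\ell)+\lambda^2v.$$

Multiply by $p_\ell/\lambda$, sum, and use $\sum_\ell p_\ell\ln(1/p_\ell)\le p\ln(m/p)$. ∎

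*Proof of Theorem 1.* Let $r=D/d$. Each section $\Sigma_t(w)$ is an intersection of at most $r$ halfspaces; for $d=1$ it is an interval. So the section and its complement belong to $\mathcal C_r$. Put $k_t=r\kappa_t$ and $k=r\kappa$.

For $s\in[0,1]$, let $\nu_t=(1-s)\mu_t+s\hat\mu_t$, and let $p(s)$ be the probability of $K^c$ under $\nu=\bigotimes_t\nu_t$. This is a polynomial in $s$, with

$$p'(s)=\sum_t\mathbb E_\nu\big[(\mu_t-\hat\mu_t)(\Sigma_t(w))\big]. \tag{4}$$

If $0\le a\le b$ and $\sqrt b-\sqrt a\le\sqrt{k_t}$, then $b-a\le2\sqrt{k_ta}+k_t$. Apply this, through (3), to the section and to its complement. Writing $\pi=\nu_t(\Sigma_t(w))$ and $\bar\pi=\min(\pi,1-\pi)$, we get

$$|(\mu_t-\hat\mu_t)(\Sigma_t(w))|\le2\sqrt{k_t\bar\pi}+k_t. \tag{5}$$

For $\lambda\ge1$, define

$$\Psi_t(\pi)=2\sqrt{k_t(\bar\pi+\lambda^2k_t)}-2\lambda k_t.$$

This function meets the hypotheses of Lemma 2, and the right side of (5) is at most $\Psi_t(\pi)+3\lambda k_t$. Since $k_t\ge1/(NT)$,

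$$\int_0^1\Psi_t'^2=2k_t\ln\Big(1+\frac1{2\lambda^2k_t}\Big)\le2k_tL.$$

Let $L'=L+\ln m$. We have $p\ln(m/p)\le p\ln(mN)+1/N\le pL'+k$. Combining (4), (5) and Lemma 2, and using $p\le1$ and $L>2$,

$$|p'|\le3\lambda k+\frac{pL'+k}{\lambda}+2\lambda kL\le\frac{pL'}\lambda+4\lambda kL.$$

Set $\Delta=kLL'$ and, for each $s$, choose $\lambda=\tfrac12L'\sqrt{(p+\Delta)/\Delta}\ge1$. Then $|p'|\le4\sqrt{\Delta(p+\Delta)}$, so the derivative of $\sqrt{p+\Delta}$ is at most $2\sqrt\Delta$ in absolute value. It follows that

$$|\sqrt{p(1)}-\sqrt{p(0)}|\le3\sqrt\Delta=\sqrt{\Delta_1}.\qquad∎$$

**Corollary 1.** *Let Assumption 1 hold, let $\mathbb Y$ be defined by $n_\ell$ linear inequalities, and take $D$ as in Theorem 1 with $m=n_\ell$. If*

$$N\ge\frac{2700\,JD\,L^2(L+\ln n_\ell)}{\varepsilon},$$

*then $\mathbb X_{\varepsilon/4}\subseteq\widehat{\mathbb X}_{\varepsilon/2}\subseteq\mathbb X_\varepsilon$ with probability at least $1-\delta$.*

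*Proof.* For each $\theta$, apply Theorem 1 to $\{w:y(\theta,w)\in\mathbb Y\}$. Here $\sqrt{\Delta_1}\le\sqrt\varepsilon/5$. The inclusions follow from $\frac12+\frac15<\frac1{\sqrt2}$ and $\frac1{\sqrt2}+\frac15<1$. ∎

Since $L$ is logarithmic in $N$, Problem 1 is solved with $N=\widetilde O(Jdn_\ell/\varepsilon)$, and with $N=\widetilde O(J/\varepsilon)$ when $d=1$.

The ratio $4$ between the levels is only a convenience. For $\beta\in(0,1)$ and $\Delta_1\le\beta^2\varepsilon/16$, the same proof gives

$$\mathbb X_{(1-\beta)\varepsilon}\subseteq\widehat{\mathbb X}_{(1-\beta/4)^2\varepsilon}\subseteq\mathbb X_\varepsilon.$$

**Remark 1 (Tractable inner approximations).** Like $\mathbb X_\varepsilon$, the set $\widehat{\mathbb X}_{\varepsilon/2}$ may be nonconvex. However, any number of synthetic scenarios can be drawn from $\widehat P$. Under the hypotheses of Corollary 1, a procedure that uses them to find a subset of $\widehat{\mathbb X}_{\varepsilon/2}$ with confidence $1-\delta'$ finds a subset of $\mathbb X_\varepsilon$ with confidence $1-\delta-\delta'$. Both procedures of [1] can be used in this way.

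## 5 Scaling and arbitrary convex constraints

A constraint on the whole trajectory has a number of rows proportional to $T$. For $d\ge2$, Corollary 1 then becomes linear in $T$ again. Scaling removes this dependence.

For a convex set $K$, let $K_\eta$ be the closure of $K+\eta(K-K)$. If $K$ is closed and centrally symmetric, this is $K$ scaled by $1+2\eta$ about its center.

**Theorem 2 (Uniform bound for all convex sets).** *There is a universal constant $C$ with the following property. Suppose that (3) holds. For every $\eta\in(0,1]$ and every closed convex $K\subseteq\mathbb R^{dT}$, with $p=P(K^c)$,*

$$\sqrt{\widehat P((K_\eta)^c)}\le\sqrt{p+300p^2}+\sqrt{\Delta_2},\qquad \Delta_2=\Big(\frac{Cd^5}{\eta}\Big)^d\frac{JL^3}{N}.$$

*The statement also holds with $P$ and $\widehat P$ exchanged.*

The proof is in Appendix A.2. It rounds each block, without bias, to a small set adapted to its law. The rounded laws are close in Hellinger distance. The rounding error is dominated by a small multiple of the disturbance's own fluctuation, which $K-K$ already accommodates.

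**Corollary 2.** *Let Assumption 1 hold, and suppose that $-\mathbb Y\subseteq\alpha\mathbb Y$ for some $\alpha\ge1$. Let $\gamma\in(0,1)$ and $\varepsilon\le1/600$. If*

$$N\ge36\Big(\frac{Cd^5(1+\alpha)}{1-\gamma}\Big)^d\frac{JL^3}{\varepsilon},$$

*then, with probability at least $1-\delta$,*

$$\mathbb X_{\varepsilon/4}(\gamma^2)\subseteq\widehat{\mathbb X}_{\varepsilon/2}(\gamma)\subseteq\mathbb X_\varepsilon.$$

*Proof.* The hypothesis implies $0\in\mathbb Y$. With $\eta=(1-\gamma)/(1+\alpha)$ and any $s>0$,

$$(s\mathbb Y)_\eta\subseteq s(2-\gamma)\mathbb Y\subseteq(s/\gamma)\mathbb Y.$$

If $K$ is the preimage of $s\mathbb Y$ under $y(\theta,\cdot)$, then $K_\eta$ lies in the preimage of $(s/\gamma)\mathbb Y$. Apply Theorem 2 with $s=\gamma^2$, and its exchanged version with $s=\gamma$. Since $\sqrt{\Delta_2}\le\sqrt\varepsilon/6$, the inclusions follow from $\sqrt{9/32}+\frac16<\frac1{\sqrt2}$ and $\sqrt{5/8}+\frac16<1$. ∎

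Symmetric constraints have $\alpha=1$. Every bounded $\mathbb Y$ with the origin in its interior has a finite $\alpha$, and repeating the same constraint at every time does not change it.

## 6 Lower bounds

The following bound applies to every procedure, randomized or not.

**Theorem 3.** *Let $\gamma\in[1/2,1]$, $\varepsilon\le1/50$, $\delta<1/8$ and $e\in[d]$. Let $q\ge2$ be even, and suppose that there are unit vectors $u_1,\dots,u_q\in\mathbb R^e$ with $u_i^\top u_k<\gamma$ for $i\ne k$. For every $T$ and every partition into $J$ classes, there is a constraint (1), with $y$ bilinear and $\mathbb Y=[-4,1]^q$, that has the following property. If a procedure achieves*

$$\mathbb X_{\varepsilon/4}(\gamma)\subseteq\widehat{\mathbb X}\subseteq\mathbb X_\varepsilon$$

*with probability at least $1-\delta$ for every law satisfying Assumption 1, then*

$$N>\frac{Jq\lfloor d/e\rfloor}{40\,\varepsilon}.$$

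The proof is in Appendix A.3. The constraint has $n_\ell=2q$ rows, and two cases are of interest.

*Without scaling.* Take $\gamma=1$. For $d\ge2$, choose $e=2$ and any $q$ distinct unit vectors, which gives $N=\Omega(Jdn_\ell/\varepsilon)$. For $d=1$, choose $u_1=1$ and $u_2=-1$, which gives $N=\Omega(J/\varepsilon)$. These match Corollary 1 up to logarithms.

*With scaling.* Take $\gamma<1$ and $e=d\ge2$. For a maximal admissible family, the caps $\{x:u_i^\top x\ge\gamma\}$ cover the unit sphere. Each has normalized area at most $\frac12(1-\gamma^2)^{(d-1)/2}$, so an even $q\ge(1-\gamma^2)^{-(d-1)/2}$ is available. Thus a bound free of both $n_\theta$ and $n_\ell$ must be exponential in $d$. The best exponent of $1/(1-\gamma)$ lies between $(d-1)/2$ and $d$.

## 7 Application: stochastic MPC

The table gives the number of measured disturbance sequences that suffices for system (2). Each bound holds simultaneously for all initial states and all affine policies.

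| Disturbance, i.i.d. in time | Chance constraint | Sequences |
|---|---|---|
| Arbitrary law on $\mathbb R^d$ | At each stage, joint over $n_\ell$ rows, as in [1] | $\widetilde O(dn_\ell/\varepsilon)$ |
| $n_w$ independent scalar channels | Joint over all rows and all stages | $\widetilde O(n_w/\varepsilon)$ |
| Arbitrary law on $\mathbb R^d$ | Symmetric convex constraint on the whole trajectory, scaled by $\gamma$, with $\varepsilon\le1/600$ | $\widetilde O\big((2Cd^5/(1-\gamma))^d/\varepsilon\big)$ |

The first line is Corollary 1 with $J=1$. The second is Corollary 1 with $n_wT$ scalar blocks and $J=n_w$. The third is Corollary 2.

Event (3) involves only the disturbance law and the data. The plant, the policy parametrization and the constraints may therefore be chosen after the data have been seen, within the classes listed in the table.

## 8 Conclusions and open directions

When independent blocks enter the constraints affinely, the data needed to approximate a whole chance constrained set are governed by the number of distinct block laws and by the complexity of the constraints within one block. The number of decision variables does not enter, and the number of blocks enters only through logarithms.

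Three questions remain open here. The first is the exact exponent in Corollary 2. The second is whether scaling can be dropped for all convex sets when $d=1$; Theorem 3 shows that it cannot when $d\ge2$. The third concerns the random state matrices allowed in [1]. They produce constraints that are affine in each block separately but need not be monotone rows, so Lemma 2 does not apply.

## A Appendix

### A.1 Proof of Lemma 1

We use the relative deviation inequalities of Vapnik and Chervonenkis [17, Theorem 5.1]. Let $\hat\mu$ be the empirical law of $n$ samples from $\mu$, and let a class of sets have at most $\Pi$ traces on any $2n$ points. With probability at least $1-\delta_0$, every set $C$ in the class satisfies

$$|\mu(C)-\hat\mu(C)|\le2\sqrt{\max\{\mu(C),\hat\mu(C)\}\,\frac{\ln(8\Pi/\delta_0)}{n}}.$$

In particular, $(\sqrt{\mu(C)}-\sqrt{\hat\mu(C)})^2\le4\ln(8\Pi/\delta_0)/n$.

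Halfspaces have at most $(2n+1)^{d+1}$ traces on $2n$ points. A list of $k$ halfspaces can be divided into consecutive groups $R_0,\dots,R_r$ in at most $2^k$ ways. Hence $\Pi\le(6n)^{2kd}$ for $\mathcal C_k$.

Take $n=n_t\le NT$ and $\delta_0=2^{-k}\delta/J$. Then $\ln(8\Pi/\delta_0)\le3kdL$. A union bound over $k$ and the $J$ classes proves (3). ∎

### A.2 Proof of Theorem 2

The proof uses only that $P=\bigotimes_t\mu_t$ and $Q=\bigotimes_t\nu_t$ satisfy (3), with $\nu_t$ in place of $\hat\mu_t$. It therefore gives both directions.

We use Lévy's inequalities [16, Proposition 2.3]: for independent symmetric random vectors $Y_i$ with sum $Y$, both $\max_i\|Y_i\|$ and $\max_i\|Y_1+\dots+Y_i\|$ exceed $u$ with probability at most $2\Pr\{\|Y\|>u\}$.

**Step 1: Reductions.** The triangle inequality in $L^2$ gives two extensions of (3).

- It holds for integrals of any $f:\mathbb R^d\to[0,1]$ whose level sets $\{f>s\}$, $0<s<1$, belong to $\mathcal C_k$.
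- It is preserved when $\mu_t$ and $\nu_t$ are convolved with the same law.

Let $\mathbb B$ be the Euclidean unit ball. For small $\rho>0$, replace $K$ by $(K\cap\rho^{-1}\mathbb B)+\rho\mathbb B$. Under both laws, add to every block independent noise that is uniform on a ball of radius $\rho/T$.

The new value of $p$ is at most $P((K\cap\rho^{-1}\mathbb B)^c)$, which tends to the old one. The new enlarged set is missed with probability at least $Q\{\operatorname{dist}(w,K_\eta)>4\rho\}$, which tends to $Q((K_\eta)^c)$. We may thus assume that $K$ is a convex body and that each $\mu_t$ has a density. We may also assume $p\le1/16$, since otherwise $300p^2>1$.

Let $\|\cdot\|$ be the norm with unit ball $K-K$, and let $\|\cdot\|_t$ be its restriction to block $t$.

**Step 2: Truncation.** Let $X,X'$ be independent with law $P$, and let $\xi_t$ be independent random signs. We have $\Pr\{\|X-X'\|>1\}\le2p$, and $X-X'$ has the same law as $(\xi_t(X_t-X_t'))_t$. Fix a suitable value of $X'$ by Fubini's theorem, and translate it to the origin. Then

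$$\Pr\{\|(\xi_tX_t)_t\|>1\}\le2p. \tag{6}$$

Lévy's inequality gives $\Pr\{\max_t\|X_t\|_t>1\}\le4p$. By independence,

$$\sum_t\Pr\{\|X_t\|_t>1\}\le-\ln(1-4p)\le5p.$$

An Auerbach basis gives a parallelotope $O_t$ with

$$\{\|x\|_t\le2\}\subseteq O_t\subseteq\{\|x\|_t\le2d\}.$$

Suppose that $X\in K$ and $X_t\notin O_t$, and replace $X_t$ by an independent copy. Either the resulting vector is outside $K$, or the new block has norm greater than one. The union of these two events is independent of $X_t$ and has probability at most $5p$. Summing over $t$,

$$\Pr\{X\in K\text{ and }X_t\notin O_t\text{ for some }t\}\le25p^2. \tag{7}$$

Define $S$ by $S_t=\xi_tX_t1\{X_t\in O_t\}$. It is the average of two vectors with the law in (6), so $\Pr\{\|S\|>1\}\le4p$.

We now apply Hoffmann-Jørgensen's stopping argument to the partial sums of the blocks of $S$. The first partial sum whose norm exceeds $3d(i-1)$ overshoots by at most $2d$. To exceed $3di$, the later blocks must produce a partial sum of norm greater than one. By Lévy's inequality, applied with those blocks ordered first, this has probability at most $8p$. By induction, $\Pr\{\|S\|>3di\}\le(8p)^i$. Hence

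$$\mathbb E(\|S\|-6d)_+\le3d\sum_{i\ge2}(8p)^i\le3d\cdot128p^2. \tag{8}$$

**Step 3: Shells adapted to one block.** Fix $t$, and write $\mu,\nu,O$ for $\mu_t,\nu_t,O_t$. Set $W_1=O$. Given $W_j$ of positive measure, let $\bar\mu_j=\mu(\cdot\mid W_j)$ and

$$\mathcal U_j=\{h\in\mathbb R^d:\ \bar\mu_j\{|h^\top x|>1\}\le1/(2d)\}.$$

This set is closed by Fatou's lemma. It is bounded because $\bar\mu_j$ has a density, and it contains a neighborhood of zero.

Choose $h_1,\dots,h_d\in\mathcal U_j$ maximizing the absolute determinant, and let $b_{j1},\dots,b_{jd}$ be the dual basis. Cramer's rule gives $|h^\top b_{ji}|\le1$ for all $h\in\mathcal U_j$. Define

$$R_j=\{x:\max_i|h_i^\top x|\le1\}=\sum_i[-1,1]\,b_{ji},\qquad W_{j+1}=W_j\setminus R_j.$$

A union bound gives $\mu(W_{j+1})\le\mu(W_j)/2$. If $\mu(W_j)=0$, set $W_{j+1}=W_j$.

Put $B_j=W_j\setminus W_{j+2d}$. Every point belongs to at most $2d$ of these sets, and $\bar\mu_j(B_j)\ge1-4^{-d}\ge1-1/(4d)$.

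For any $h$ and $0<s<|h^\top b_{ji}|$, the vector $h/s$ is outside $\mathcal U_j$. So $\{x\in B_j:|h^\top x|>s\}$ has $\bar\mu_j$-measure at least $1/(4d)$. Consequently,

$$|h^\top b_{ji}|\le4d\int_{B_j}|h^\top x|\,d\bar\mu_j.$$

Let $\psi$ be an even convex function with $\psi(0)=0$, and let $h$ be a subgradient of $\psi$ at $b_{ji}$. Then $\psi(x)\ge|h^\top x|-c$, where $c=h^\top b_{ji}-\psi(b_{ji})\ge0$. Evaluating at $4dx$ and integrating gives

$$\psi(b_{ji})\le\int_{B_j}\psi(4dx)\,d\bar\mu_j(x). \tag{9}$$

**Step 4: Unbiased rounding.** Set $k=\lceil6dL\rceil$ and $r=\lceil1152d^5/\eta\rceil$. Let $j_*$ be the number of indices $j$ with $\mu(W_j)\ge k\kappa_t$. Since $k\kappa_t\ge2/(NT)$, we have $j_*\le2L$.

For each $j\le j_*$, partition $R_j$ into $r^d$ congruent parallelotopes. A point $x\in W_j\cap R_j$ in the piece with center $c$ can be written as

$$x=c+\frac1r\sum_ix_ib_{ji},\qquad |x_i|\le1.$$

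Round it to $c\pm(d/r)b_{ji}$ with probability $(1\pm x_i)/(2d)$. Its *label* records $j$, the piece, $i$ and the sign. Given $x$, the rounding error is $Z_t=\sum_i\zeta_ib_{ji}$, with $\mathbb E\zeta_i=0$ and $|\zeta_i|\le2d/r$.

Points outside $O$ receive one exceptional label, and points of $W_{j_*+1}$ receive another. For these points, set $Z_t=0$.

There are at most $5dLr^d$ labels. As a function of $x$, the probability of any label has level sets in $\mathcal C_k$, because they use at most $2d(j_*+1)+1\le k$ halfspaces. By Step 1, the label distributions $a$ and $a'$ under $\mu$ and $\nu$ satisfy

$$\sum_l(\sqrt{a_l}-\sqrt{a_l'})^2\le5dLr^dk\kappa_t.$$

Round the blocks independently, and let $P,Q$ now include this randomization. Squared Hellinger distance is subadditive for product laws. So every event $E$ determined by the labels satisfies

$$\sqrt{Q(E)}\le\sqrt{P(E)}+H,\qquad H^2=5dLr^dk\kappa. \tag{10}$$

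**Step 5: The rounding error.** Let $f$ be a convex function on $\mathbb R^d$, and put

$$\psi(x)=\tfrac12\big(f(x)+f(-x)\big)-f(0).$$

Given a block in $W_j\cap R_j$, convexity and the bounds on $\zeta_i$ give the first inequality below. The second is (9), applied to a dilate of $\psi$:

$$\mathbb Ef(Z_t)-f(0)\le\frac1d\sum_i\psi(2d^2b_{ji}/r)\le\int_{B_j}\psi(8d^3x/r)\,d\bar\mu_j.$$

By (3) and the definition of $j_*$, the set $W_j\cap R_j$ has probability at most $4\mu(W_j)$ under either $\mu$ or $\nu$, for $j\le j_*$. Sum over $j$, using the overlap bound for the $B_j$ and the inequality $a\psi(x)\le\psi(ax)$ for $a\ge1$. With $\tau=64d^4/r$, we obtain under either law

$$\mathbb Ef(Z_t)-f(0)\le8d\int_O\psi(8d^3x/r)\,d\mu\le\int_O\psi(\tau x)\,d\mu=\mathbb Ef(\tau S_t)-f(0).$$

Replacing the independent blocks one at a time gives $\mathbb Ef(Z)\le\mathbb Ef(\tau S)$ for every convex $f$ on $\mathbb R^{dT}$. Take $f(z)=(\|z\|/\tau-6d)_+$. Since $9d\tau\le\eta/2$, Markov's inequality and (8) give, under both $P$ and $Q$,

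$$\Pr\{\|Z\|>\eta/2\}\le128p^2. \tag{11}$$

**Step 6: Conclusion.** Let $E$ be the event that some label is exceptional or that the rounded vector lies outside $K_{\eta/2}$. In block $t$ we have $\mu(W_{j_*+1})<k\kappa_t$. Together with (7) and (11), this gives

$$P(E)\le p+153p^2+k\kappa.$$

If $E$ fails and $\|Z\|\le\eta/2$, the unrounded vector lies in $K_\eta$. Hence $Q((K_\eta)^c)\le Q(E)+128p^2$. By (10) and $k\kappa\le H^2$,

$$\sqrt{Q((K_\eta)^c)}\le\sqrt{p+281p^2}+2H.$$

Finally, $k\le7dL$ gives $4H^2\le1680\,d^3r^dJL^3/N$. This is at most $\Delta_2$ for a sufficiently large universal $C$. ∎

### A.3 Proof of Theorem 3

Choose $b\in(1,2]$ with $b\,u_i^\top u_k\le\gamma$ for all $i\ne k$. Select $\lfloor d/e\rfloor$ disjoint sub-blocks $w_t^{(c)}\in\mathbb R^e$ of each block, and denote the classes by $I_1,\dots,I_J$. Define

$$y_i(\theta,w)=b\sum_{j,c}\theta_{jci}\sum_{t\in I_j}u_i^\top w_t^{(c)},\qquad i\in[q].$$

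The *symbol* $(j,c,i)$ denotes a block of class $j$ that equals $u_i$ in sub-block $c$ and vanishes elsewhere. Pair $(j,c,2i-1)$ with $(j,c,2i)$. This gives $n=Jq\lfloor d/e\rfloor/2$ pairs.

A vector $s\in\{0,1\}^n$ declares one symbol of each pair active. Put $a=5\varepsilon$. Under the product law $P_s$, a block of class $j$ equals each active symbol of its class with probability $a/(n|I_j|)$, and is zero otherwise. The expected number of nonzero blocks is $a$. Let $\theta^s$ be the indicator vector of the inactive symbols.

Under $P_s$, we have $y(\theta^s,w)\in[-2,\gamma]^q\subseteq\gamma\mathbb Y$ whenever at most one block is nonzero. The other case has probability at most $a^2/2\le\varepsilon/4$. Thus $\theta^s\in\mathbb X_{\varepsilon/4}(\gamma)$ under $P_s$.

Suppose that $s'$ differs from $s$ on at least $n/4$ pairs. If exactly one block is nonzero and its symbol belongs to such a pair, a coordinate of $y(\theta^{s'},w)$ equals $b>1$. Under $P_s$, this has probability at least $a(1-a)/4>\varepsilon$. Thus $\theta^{s'}\notin\mathbb X_\varepsilon$ under $P_s$.

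Now draw $s$ uniformly and generate the data from $P_s$. Given the data, $s$ is uniform on the unobserved pairs. Form $s'$ by redrawing those coordinates independently. The triples $(s,\text{data},\widehat{\mathbb X})$ and $(s',\text{data},\widehat{\mathbb X})$ have the same law. So, with probability at least $1-2\delta>3/4$, the output is correct for both $P_s$ and $P_{s'}$.

Assume $N\le n/(4a)$. By Markov's inequality, at least $n/2$ pairs are unobserved with probability at least $1/2$. Hence $s$ and $s'$ differ on at least $n/4$ pairs with probability at least $1/4$. On that event, correctness for $P_{s'}$ requires $\theta^{s'}\in\widehat{\mathbb X}$, while correctness for $P_s$ forbids it. This contradiction proves $N>n/(4a)$, which is the stated bound. ∎
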